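\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\D}{\mathbb D}
\newcommand{\bbH}{\mathbb H}
\newcommand{\bbU}{\mathbb U}
\newcommand{\bbP}{\mathbb P}
\newcommand{\calA}{\mathcal A}
\newcommand{\calE}{\mathcal E}
\newcommand{\calT}{\mathcal T}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\sk}{\mathsf k}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\linspan}{span}

\title[A fundamental lemma for accessible analytic systems]{A fundamental lemma for accessible analytic systems: Excitation, filling, and kernel EDMD from one bounded trajectory}
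\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Error bounds for kernel extended dynamic mode decomposition (kEDMD) usually require samples that fill the state space, whereas an experimenter chooses only the input. We prove a nonlinear version of Willems' fundamental lemma, in which the excitation condition involves the input alone. Consider a real-analytic discrete-time plant with $n$ states that is accessible in $\tau$ steps. Suppose that the input windows of length $L+n(\tau+L)$ satisfy a quantitative polynomial rank condition. Then any trajectory in a given compact set determines all trajectories of length $L$, up to an error that is stretched-exponentially small in the polynomial degree. This window length cannot be reduced in general. Moreover, almost every input sequence works for all accessible $C^1$ plants at once: with $m$ inputs, $N$ samples of any bounded trajectory have fill distance $N^{-1/(n+m)}$ on a set whose volume is bounded below. For accessible plants in the native space of an analytic kernel, this gives proportional kEDMD error bounds of size $\exp(-cN^{1/(n+m)})$ from exact data. Neither stability nor ergodicity is assumed.
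\end{abstract}
\maketitle

\section{Introduction}

Kernel extended dynamic mode decomposition (kEDMD) approximates the Koopman operator from data and admits pointwise error bounds~\cite{Kohne}. Bold, Philipp, Schaller, and Worthmann~\cite{Bold} extended these bounds to control-affine systems. They showed that the error can be made proportional to the distance from an equilibrium, so that stability certificates pass between surrogate and plant; see~\cite{Schimperna,Strasser} for the resulting controller designs. Their scheme accepts trajectory data. Its guarantees, however, need a small fill distance in the state space and clusters of nearby states with sufficiently varied inputs. As they point out, obtaining such data from a trajectory usually calls for ergodicity. One would like to know instead which \emph{input} makes the data rich enough.

For linear systems, the fundamental lemma of Willems et al.~\cite{Willems} answers this question. If the system is controllable and the input is persistently exciting of order $L+n$, then the recorded windows of length $L$ span all trajectories of that length. The initial state and the way in which the input was generated are irrelevant. Quantitative versions, converses, and minimal experiment lengths are known~\cite{Coulson,Shakouri,Peregudin}.

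Nonlinear and kernel-based extensions typically impose their richness condition on features of the measured states or outputs~\cite{Huang,Molodchyk}. Input designs are available for special classes, such as Hammerstein and flat systems, or with repeated experiments~\cite{Alsalti,DePersis}. For a fixed plant with finitely many analytic features, random inputs and process noise give excitation with high probability~\cite{Musavi}. Closest in spirit is the theory of universal inputs~\cite{Sussmann,SontagWirth,SontagWang}, from which we borrow the idea of removing the unknown initial state by a dimension count. In continuous time, one smooth input is universal for all analytic systems~\cite{SontagWang}. That result is qualitative and uses time derivatives of all orders. We know of no quantitative condition on the input alone that applies to general accessible analytic systems in discrete time.

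We make three contributions. First, we prove such a fundamental lemma for bounded trajectories of analytic plants that are accessible in $\tau$ steps (Theorem~\ref{thm:main}). The required order of excitation is
\[
 k=L+n(\tau+L).
\]
The product is unavoidable: for every $n$ and $L$, order $k-1$ fails for a single-input linear plant with $\tau=n$ and polynomial features.

Second, we study how much of the state-input space a trajectory must fill. For almost every input sequence, all bounded trajectories of all accessible $C^1$ plants attain the fill distance of a uniform grid on a set of positive volume (Theorem~\ref{thm:volume}). If the plant has a compact invariant set on which it does not expand on average, the samples approach every state that is approximately reachable from all of that set (Theorem~\ref{thm:dense}). For expanding plants this can fail for every input.

Third, we derive proportional kEDMD error bounds from one trajectory for accessible plants in the native space of an analytic kernel (Theorem~\ref{thm:kedmd}). They require no assumption on the fill distance of the states and no clusters.

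Section~\ref{sec:setting} introduces the setting. Section~\ref{sec:lemma} contains the fundamental lemma, and Section~\ref{sec:fill} the filling results. Error bounds and feedback stabilization are treated in Section~\ref{sec:kedmd}, and Section~\ref{sec:end} concludes.

\smallskip\noindent
{\bf Notation.} We use the maximum norm $|\cdot|$ on $\R^s$ and $\C^s$, and write $\D(a,r)$ for the open polydisc with centre $a$ and radius $r$. Boxes and cubes are real, compact, and have nonempty interior. For $E\subset\R^s$, let $E_R=\bigcup_{a\in E}\D(a,R)$. By $\calA_R(E)$ we denote the holomorphic functions on $E_R$ that are bounded by one, and $\|g\|_E=\sup_E|g|$. The positive constants $c,C$ may change from line to line.

\section{Plants, inputs, and kernels}\label{sec:setting}

Let $\Omega\subset\R^n$ and $\bbU\subset\R^m$ be boxes, and consider the plant
\begin{equation}\label{eq:plant}
 x^+=f(x,u),\qquad f\in C^1(\R^n\times\R^m,\R^n).
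\end{equation}
We write $\varphi_t(x,v)$ for the state reached from $x$ after the inputs $v_0,\dots,v_{t-1}$. An \emph{$\eta$-trajectory of length $N$ in $\Omega$} consists of $x_0,\dots,x_N\in\Omega$ and $u_0,\dots,u_{N-1}\in\bbU$ with
\[
 |x_{t+1}-f(x_t,u_t)|\le\eta,\qquad 0\le t<N.
\]
For $\eta=0$ we speak of a trajectory. The set $\Omega$ need not be forward invariant. In particular, the data may come from an unstable plant under feedback.

\subsection{Accessibility and excitation}

\begin{definition}\label{def:acc}
The plant is \emph{accessible in $\tau$ steps} on $\Omega$ if, for every $x\in\Omega$, the derivative of $v\mapsto\varphi_\tau(x,v)$ has rank $n$ at almost every $v\in\bbU^\tau$. It is \emph{accessible} on $\Omega$ if this holds for some $\tau$.
\end{definition}

For real-analytic $f$, rank $n$ at one word implies rank $n$ at almost every word in $\R^{m\tau}$. The condition is then open in $x$. By Sard's theorem, it says that $\varphi_\tau(x,\bbU^\tau)$ has nonempty interior, which is the usual forward accessibility~\cite{Jakubczyk}. A controllable linear plant is accessible in $n$ steps.

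\begin{definition}\label{def:pe}
Let $Q\subset\bbU^k$ be a cube, and let $w_t=(u_t,\dots,u_{t+k-1})$, $0\le t\le N-k$, be the input windows. The input is \emph{persistently exciting of order $k$ and degree $\Delta$} on $Q$, with constant $K\ge1$, if
\begin{equation}\label{eq:pe}
 \|P\|_Q\le K\max\{|P(w_t)|:w_t\in Q\}
\end{equation}
for all real polynomials $P$ of degree at most $\Delta$.
\end{definition}

Multiplying by a phase and taking real parts extends~\eqref{eq:pe} to complex polynomials.

\begin{remark}\label{rem:pe}
A finite $K$ exists exactly if the Hankel matrix of the windows in $Q$, lifted by all monomials of degree at most $\Delta$, has full row rank. For $\Delta=1$ this is the classical rank condition with a row of ones added. If the lifting uses the Chebyshev basis of $Q$, with $M$ elements, and has smallest singular value $\sigma>0$, then $K=\sqrt{MN}/\sigma$ is admissible.

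If $Q$ has radius $b$, Markov's inequality gives
\begin{equation}\label{eq:markov}
 \|\partial^\alpha P\|_Q\le(\Delta^2/b)^{\alpha_1+\dots+\alpha_{mk}}\|P\|_Q .
\end{equation}
Hence~\eqref{eq:pe} holds with $K=2$ whenever the windows in $Q$ have fill distance at most $b/(2mk\Delta^2)$. Concatenating the points of a grid in $Q$ produces such an input.
\end{remark}

\subsection{Analytic kernels}

We call a positive semi-definite kernel $\sk$ on a compact set $E\subset\R^s$ \emph{analytic} if there are $R,C>0$ such that every function in the unit ball of its reproducing kernel Hilbert space (RKHS) $\bbH$ extends to an element of $C\calA_R(E)$. Gaussian, inverse multiquadric, and polynomial kernels are analytic, and so is $\exp(z^\top z')$. If $\sk_0$ is analytic, so is the control-affine kernel $\sk_0(x,x')(1+u^\top u')$ of~\cite{Bevanda}.

We use the following standard form of propagation of smallness.

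\begin{lemma}\label{lem:small}
Let $Z\subset\R^s$ be a box and $0<r\le R/4$. There is $\theta\in(0,1)$ such that $\|g\|_Z\le\|g\|_B^\theta$ for all $g\in\calA_R(Z)$ and all cubes $B$ of radius $r$ with centre in $Z_{R/2}$.
\end{lemma}
\begin{proof}
Let $a$ be the centre of $B$, so that $\D(a,2r)\subset Z_R$. The two-constants theorem, applied to one variable at a time, gives $\|g\|_{\D(a,3r/2)}\le\|g\|_B^{\theta_0}$ with $\theta_0=\theta_0(s)>0$. This polydisc contains every cube of radius $r$ whose centre is at distance less than $r/2$ from $a$. Since $Z_{R/2}\cap\R^s$ is convex and bounded, a bounded number of such steps reaches any point of $Z$.
\end{proof}

\section{A nonlinear fundamental lemma}\label{sec:lemma}

Fix $L\ge1$. Put $Z=\Omega\times\bbU^L$ and $z_t=(x_t,u_t,\dots,u_{t+L-1})$ for $0\le t\le N-L$. The state-space form of Willems' lemma says that a linear function which vanishes at all $z_t$ is zero. Our first main result says that an analytic function which is small at all $z_t$ is small on all of $Z$. We measure excitation by
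\begin{equation}\label{eq:E}
 \calE=\Bigl(\frac{\Delta^{1/(n+1)}}{\ln(2K\Delta)}\Bigr)^{1/(n+1)}.
\end{equation}

\begin{theorem}[Fundamental lemma]\label{thm:main}
Let $f$ be real-analytic and accessible in $\tau$ steps on $\Omega$. Let $k=L+n(\tau+L)$, let $Q\subset\bbU^k$ be a cube, and let $R>0$. Then there are $c,C>0$ with the following property.

Suppose that the input of an $\eta$-trajectory in $\Omega$ is persistently exciting of order $k$ and degree $\Delta$ on $Q$ with constant $K$, and that $\eta\le\exp(-\Delta^{1/(n+1)})$. Then every $g\in\calA_R(Z)$ with $\max_t|g(z_t)|\le\eta$ satisfies
\[
 \|g\|_Z\le Ce^{-c\calE}.
\]
\end{theorem}

The constants do not depend on $N$, $\Delta$, $K$, or the trajectory. By Remark~\ref{rem:pe}, exact data whose input windows have fill distance $h$ in $Q$ give a bound $C\exp(-ch^{-\gamma})$ for each $\gamma<\frac12(n+1)^{-2}$. As an example, the Euler discretization of a pendulum with torque input has $n=\tau=2$, so order $k=7$ suffices for $L=1$.

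The idea is as follows. If $g\ne0$ vanishes on the data, every window of length $k$ satisfies $n+1$ equations, and accessibility makes them independent. Eliminating the $n$ coordinates of the initial state leaves a relation among the inputs. The work lies in making this relation polynomial, with controlled degree, although the equations may be degenerate.

\begin{proof}
We may assume that $\Delta$ is large, since otherwise $\calE$ is bounded, and that $\|g\|_Z>0$. Put $D=1-\ln\|g\|_Z\ge1$. It suffices to show $D\ge c\calE$. Constants below are independent of $g$, $\Delta$, $K$, and the trajectory.

\smallskip\noindent
\emph{Step 1: a triangular system.}
Let $\ell=\tau+L$. Split $\xi=(x,v_0,\dots,v_{k-1})$ into the blocks
\[
 \xi^0=(x,v_0,\dots,v_{L-1}),\qquad
 \xi^j=(v_{j\ell-\tau},\dots,v_{j\ell+L-1}),\quad 1\le j\le n,
\]
and write $\xi^{<j}=(\xi^0,\dots,\xi^{j-1})$. For $0\le j\le n$, the map
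\[
 \Theta_j(\xi)=\bigl(\varphi_{j\ell}(x,v),v_{j\ell},\dots,v_{j\ell+L-1}\bigr)
\]
depends only on $(\xi^{<j},\xi^j)$.

Choose a compact neighbourhood $\Omega'$ of $\Omega$, within distance $R/4$ of $\Omega$, on which the plant is accessible in $\tau$ steps. Let $\calT$ be the compact set of all $\xi\in\Omega\times\bbU^k$ with $\varphi_s(x,v)\in\Omega'$ for $s\le k$. There is $r\in(0,1/2]$ such that, for all $\xi\in\calT$, each $\Theta_j$ extends holomorphically to $\D(\xi,8r)$ with values in $Z_{R/2}$. On these polydiscs, $F_j=g\circ\Theta_j$ is holomorphic and bounded by one.

For $\xi\in\calT$, the map $\zeta\mapsto\Theta_j(\xi^{<j},\zeta)$ is a submersion at a dense set of real $\zeta$. For $j=0$ it is the identity. For $j\ge1$ this follows from accessibility at $\varphi_{j\ell-\tau}(x,v)\in\Omega'$. Thus the image of the real points of $\D(\xi^j,r)$ contains a cube. By the implicit function theorem and compactness of $\calT$, its radius can be chosen independently of $\xi$. Set
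\[
 M_j(\omega)=\sup\{|F_j(\xi^{<j},\zeta)|:\zeta\in\D(\xi^j,\omega)\}.
\]
Lemma~\ref{lem:small} gives $M_j(r)\ge e^{-D/\theta}$. Moreover, $M_j(2r)\le1$, and $\ln M_j$ is convex in $\ln\omega$ by the three-circles theorem. Hence $M_j(\omega)\ge M_j(r)^{\log_2(2r/\omega)}$ for $\omega\le r$. With $A=2D/\theta\ge2$, we obtain
\begin{equation}\label{eq:lower}
 M_j(\omega)\ge\omega^A\qquad\text{for }0<\omega\le r,\ \xi\in\calT .
\end{equation}

\smallskip\noindent
\emph{Step 2: each data window is close to a solution of a polynomial system.}
Cover $\calT$ by polydiscs $\D(a_i,r)$ with $a_i\in\calT$, $1\le i\le J$, and put
\[
 d=\lfloor(\Delta/J)^{1/(n+1)}\rfloor\ge1 .
\]
Let $P_{ij}$ be the Taylor polynomial of $F_j$ at $a_i$ of total degree $d$. It depends only on the blocks $0,\dots,j$. By Cauchy's estimates, $F_j$ is $C$-Lipschitz and $|F_j-P_{ij}|\le2^{-d}$ on $\D(a_i,4r)$.

With a small constant $c_0\in(0,r]$, define
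\[
 \omega_n=\frac{c_0}{K\Delta^2},\qquad \omega_{j-1}=\omega_j^{4A}\quad(0\le j\le n).
\]
We shall derive a contradiction from the assumption
\begin{equation}\label{eq:contra}
 2^{-d}\le\omega_{-1}=\omega_n^{(4A)^{n+1}} .
\end{equation}

Let $\xi=(x_t,w_t)$ be a data window. Its nominal states differ from the recorded ones by at most $C\eta$. Thus $\xi\in\calT$ for large $\Delta$, say $\xi\in\D(a_i,r)$. Furthermore, $|\Theta_j(\xi)-z_{t+j\ell}|\le C\eta$, so that
\[
 |F_j(\xi)|\le C\eta\le C2^{-d}\le C\omega_{-1}.
\]
We construct $\xi_*\in\C^{n+mk}$ block by block such that, for $0\le j\le n$,
\begin{equation}\label{eq:root}
 |\xi_*^j-\xi^j|<2\omega_j,\qquad
 P_{ij}(\xi_*^{<j},\xi_*^j)=0,\qquad
 P_{ij}(\xi_*^{<j},\cdot)\not\equiv0 .
\end{equation}
Suppose that $\xi_*^{<j}$ has been found, and let $\psi=P_{ij}(\xi_*^{<j},\cdot)$. On $\D(\xi^j,2\omega_j)$ we have $|\psi|<2$, and $\psi$ differs from $F_j(\xi^{<j},\cdot)$ by at most $C\omega_{j-1}$. For small $c_0$, it follows from~\eqref{eq:lower} that
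\[
 |\psi(\xi^j)|\le C\omega_j^{4A},\qquad
 \|\psi\|_{\D(\xi^j,\omega_j)}\ge\tfrac12\omega_j^A .
\]
In particular, $\psi\not\equiv0$. If $\psi$ had no zero in $\D(\xi^j,2\omega_j)$, then $-\ln|\psi/2|$ would be positive and harmonic on each complex line through $\xi^j$ within this polydisc. Harnack's inequality would give
\[
 |\psi(\xi^j)|/2\ge\|\psi/2\|_{\D(\xi^j,\omega_j)}^3\ge\omega_j^{3A}/64 .
\]
This is impossible for small $c_0$, since $\omega_j^A\le c_0$. So $\psi$ has a zero $\xi_*^j$ in $\D(\xi^j,2\omega_j)$, which proves~\eqref{eq:root}.

\smallskip\noindent
\emph{Step 3: elimination of the state.}
Let $V_i\subset\C^{n+mk}$ be the common zero set of $P_{i0},\dots,P_{in}$. In block $j$, choose a complex line through $\xi_*^j$ on which $P_{ij}(\xi_*^{<j},\cdot)$ does not vanish identically. The product $\Pi$ of these lines is an affine space of dimension $n+1$. Near $\xi_*$ in $\Pi$, the equation $P_{i0}=0$ forces block $0$ to equal $\xi_*^0$. Then $P_{i1}=0$ forces block $1$ to equal $\xi_*^1$, and so on. Hence $\xi_*$ is isolated in $V_i\cap\Pi$. Every irreducible component of $V_i$ through $\xi_*$ therefore has dimension at most
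\[
 (n+mk)-(n+1)=mk-1 .
\]

We use three standard facts on affine varieties, see~\cite{Heintz}. The degrees of the irreducible components of $V_i$ sum to at most $d^{n+1}$. Passing to the closure of a linear image increases neither dimension nor degree. A proper irreducible subvariety of degree $e$ lies in a hypersurface of degree at most $e$.

Project all components of dimension at most $mk-1$ of $V_1,\dots,V_J$ to the input coordinates $\C^{mk}$, and multiply the equations of the resulting hypersurfaces. We obtain a polynomial $P\ne0$ of degree at most $Jd^{n+1}\le\Delta$ that vanishes on all these projections. It does not depend on $t$. By~\eqref{eq:root}, it has a complex zero within distance $2\omega_n$ of every input window $w_t$.

\smallskip\noindent
\emph{Step 4: contradiction with excitation.}
Let $w_t\in Q$. Expanding $P$ at $w_t$, evaluating at the nearby zero, and using~\eqref{eq:markov}, we find
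\[
 |P(w_t)|\le\bigl(e^{2mk\Delta^2\omega_n/b}-1\bigr)\|P\|_Q\le\frac{\|P\|_Q}{2K}
\]
for small $c_0$. This contradicts~\eqref{eq:pe}. Hence~\eqref{eq:contra} is false, that is,
\[
 (8D/\theta)^{n+1}\ln(K\Delta^2/c_0)>d\ln2 .
\]
Since $d\ge c\Delta^{1/(n+1)}$, this gives $D\ge c\calE$.
\end{proof}

\subsection{Input-output trajectories}

The behavioural form of the lemma needs no state measurements. Let $y=o(x,u)$ be a real-analytic output. For $z\in Z$, let $W(z)$ be the input-output trajectory of length $L$ generated by $z$. The vectors $W(z_t)$ are the columns of the usual input-output Hankel matrix.

\begin{corollary}[Kernel form]\label{cor:span}
Let the assumptions of Theorem~\ref{thm:main} hold with $\eta=0$, and let $\sk$ be an analytic kernel on a compact set containing $W(Z)$. Then, for all $z\in Z$,
\[
 \dist_\bbH\Bigl(\sk(W(z),\cdot),\ \linspan_t\,\sk(W(z_t),\cdot)\Bigr)\le Ce^{-c\calE}.
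\]
If $\bbH$ is finite-dimensional, the distance is zero once $\calE$ exceeds a threshold that does not depend on the trajectory.
\end{corollary}
\begin{proof}
The distance is the supremum of $|h(W(z))|$ over all $h$ in the unit ball of $\bbH$ that vanish at every $W(z_t)$. The functions $h\circ W$ lie in $C\calA_{R'}(Z)$ for some $R'>0$, so Theorem~\ref{thm:main} gives the bound. By homogeneity, it also gives $\|h\circ W\|_Z\le Ce^{-c\calE}\|h\circ W\|_{Z_{R'}}$. If $\dim\bbH<\infty$, these two norms are equivalent on $\{h\circ W:h\in\bbH\}$. For large $\calE$, this forces $h\circ W=0$.
\end{proof}

In particular, for $y=x$, every finite linearly independent dictionary of analytic functions on $Z$ has a data matrix of full row rank once $\calE$ is large.

\subsection{Sharpness of the order}

For linear plants and linear $g$, order $L+n$ suffices~\cite{Willems}. Nonlinear features need the larger order even when the plant is linear.

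\begin{proposition}\label{prop:sharp}
Let $m=1$, $n,L\ge1$, $\tau=n$, and $k=L+n(\tau+L)$. There are a Schur-stable controllable linear plant and an infinite bounded trajectory such that the input windows of length $k-1$ are dense in a cube, while a nonzero polynomial vanishes at all $z_t$. Hence Theorem~\ref{thm:main} is false with $k-1$ in place of $k$.
\end{proposition}
\begin{proof}
Choose distinct $\mu_1,\dots,\mu_n\in(0,1)$, and let $\sigma$ denote the forward shift. Consider
\begin{equation}\label{eq:linear}
 (\sigma-\mu_1)\cdots(\sigma-\mu_n)y=u,\qquad x_t=(y_t,\dots,y_{t+n-1}).
\end{equation}
With $\ell=n+L$, the vectors $z_t$ and $(y_t,\dots,y_{t+\ell-1})$ are related by a linear bijection. So $g(z_t)=y_t\cdots y_{t+\ell-1}$ defines a nonzero polynomial. It vanishes along any trajectory with $y_{j\ell-1}=0$ for all $j\ge1$.

An initial state and a word $v\in[-1,1]^{k-1}$ determine $y_0,\dots,y_{(n+1)\ell-2}$. The homogeneous solutions are $\sum_ic_i\mu_i^t$, and the matrix $(\mu_i^{j\ell-1})_{i,j=1}^n$ is invertible. Thus there is an initial state, linear in $v$, for which $y_{j\ell-1}=0$ for $1\le j\le n$. Append $y_{(n+1)\ell-1}=0$.

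Concatenate these segments for a dense sequence of words $v$, and define $u$ by~\eqref{eq:linear}. The trajectory is bounded, each chosen word is an input window, and every $\ell$th value of $y$ vanishes. By Remark~\ref{rem:pe}, long initial pieces are persistently exciting of order $k-1$ and of any prescribed degree, with $K=2$.
\end{proof}

\section{Universal inputs: filling the state-input space}\label{sec:fill}

From now on, $L=1$, $Z=\Omega\times\bbU$, $p=n+m$, and $\calZ_N=\{z_0,\dots,z_{N-1}\}$. Probabilities and the phrase ``almost every input'' refer to independent, uniformly distributed values in $\bbU$.

\subsection{Filling a set of positive volume}

A uniform grid with $N$ points has fill distance of order $N^{-1/p}$. We show that one input sequence achieves this on part of $Z$ for every accessible plant. The input is fixed first. The plant, the initial state, and the disturbances may then depend on all of its values, including future ones.

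\begin{theorem}[Universal inputs]\label{thm:volume}
Almost every input sequence has the following property. For every $n$, every box $\Omega\subset\R^n$, and every $C^1$ plant that is accessible on $\Omega$, there is $c>0$ such that
\[
 \vol\{z\in Z:\dist(z,\calZ_N)\le N^{-1/p}\}\ge c
\]
for all $N\ge1$ and all $\eta$-trajectories of length $N$ in $\Omega$ with this input and $\eta\le N^{-1/p}$.
\end{theorem}

We call these inputs \emph{universal}. The proof is a counting argument in the spirit of universal traversal sequences for graphs~\cite{Aleliunas}. Here it must also absorb the branching caused by unstable dynamics.

\begin{proof}
Fix $n,\tau,\Lambda\in\N$. Put $\ell=\tau+1$, $\varepsilon=N^{-1/p}$, and $\Omega_\Lambda=[-\Lambda,\Lambda]^n$. Let $\mathcal F$ be the set of $\Lambda$-Lipschitz maps $\Omega_\Lambda\times\bbU\to\Omega_\Lambda$. For $\tilde f\in\mathcal F$ with flow $\tilde\varphi$, and for $v\in\bbU^\ell$, set
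\[
 \tilde\Theta(x,v)=(\tilde\varphi_\tau(x,v),v_\tau).
\]
There is an integer $b=b(\Lambda,\ell)$ such that errors of size $\varepsilon$ in the map, in the initial state, and in each transition together change the first $\ell$ successor states by at most $(b-1)\varepsilon$.

The set $\mathcal F$ has an $\varepsilon$-net with at most $e^{C\varepsilon^{-p}}=e^{CN}$ elements~\cite{KT}. Likewise, there are at most $e^{CN}$ unions $S$ of those cubes of the lattice $\varepsilon\mathbb Z^p$ that meet $\Omega_\Lambda\times\bbU$. Let $\Gamma=\varepsilon\mathbb Z^n\cap\Omega_\Lambda$ and $I=\lfloor N/\ell\rfloor$. Split the input into consecutive words $v^0,v^1,\ldots\in\bbU^\ell$.

Given $\tilde f$ in the net and such a union $S$, call $\tilde x_0,\dots,\tilde x_I\in\Gamma$ an \emph{unlikely path} if, for all $i<I$,
\begin{equation}\label{eq:path}
 |\tilde x_{i+1}-\tilde\varphi_\ell(\tilde x_i,v^i)|\le b\varepsilon,\qquad
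 \tilde\Theta(\tilde x_i,v^i)\in S,\qquad
 \bbP\{v:\tilde\Theta(\tilde x_i,v)\in S\}\le\delta .
\end{equation}
Condition on $v^0,\dots,v^{i-1}$. Each partial path $\tilde x_0,\dots,\tilde x_i$ can then be continued with probability at most $\delta$, and in at most $(2b+1)^n$ ways. The expected number of unlikely paths, summed over $\tilde f$ and $S$, is therefore at most
\[
 e^{CN}\bigl((2b+1)^n\delta\bigr)^I\le e^{-N}\qquad(N\ge\ell),
\]
provided that $\delta=\delta(n,\tau,\Lambda)>0$ is small. By the Borel--Cantelli lemma, almost every input has no unlikely path for all large $N$. We fix an input for which this holds for every triple $(n,\tau,\Lambda)$.

Now let $f$ be accessible in $\tau$ steps on $\Omega$, and let $\Theta(x,v)=(\varphi_\tau(x,v),v_\tau)$. Choose a box containing all states reachable from $\Omega$ in at most $\ell$ steps. Projecting both the state argument and the value of $f$ onto this box gives a Lipschitz map with the same $\ell$-step trajectories from $\Omega$. It belongs to $\mathcal F$ for some $\Lambda$.

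Take $\tilde f$ in the net within distance $\varepsilon$ of this map, and take $\tilde x_i\in\Gamma$ within distance $\varepsilon$ of $x_{i\ell}$. Let $S$ be the union of the above lattice cubes that are within distance $b\varepsilon$ of $\calZ_N$. The first two conditions in~\eqref{eq:path} hold for all $i$. For large $N$, the third must therefore fail for some $i$. It follows that
\begin{equation}\label{eq:likely}
 \bbP\{v:\dist(\Theta(x_{i\ell},v),\calZ_N)\le(2b+1)\varepsilon\}>\delta .
\end{equation}

For $x\in\Omega$, the map $\Theta(x,\cdot)$ is a submersion on a compact set of words of probability at least $1-\delta/2$. Cover this set by finitely many small cubes. On each of them, and for all $x'$ near $x$, the map $\Theta(x',\cdot)$ can be completed by coordinate functions to a diffeomorphism with Jacobian bounded away from zero. Compactness of $\Omega$ then gives
\[
 \bbP\{v:\Theta(x,v)\in E\}\le\delta/2+C\vol(E)
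\]
for all $x\in\Omega$ and all Borel sets $E$.

By~\eqref{eq:likely}, the $(2b+1)\varepsilon$-neighbourhood of $\calZ_N$ has volume at least $\delta/(2C)$. So a maximal $2\varepsilon$-separated subset of $\calZ_N$ has at least $cN$ points. Each of them contributes volume at least $c\varepsilon^p=c/N$ to the set in the theorem. Decreasing $c$ covers the finitely many remaining $N$.
\end{proof}

For analytic functions, filling part of $Z$ is enough. The following proof uses Yomdin's argument for the Remez inequality on discrete sets~\cite{Yomdin}.

\begin{corollary}\label{cor:fast}
Let the input be universal, let the plant be $C^1$ and accessible on $\Omega$, and let $R>0$. There are $C,\theta>0$ such that
\[
 \|g\|_Z\le C\bigl(\eta+e^{-N^{1/p}}\bigr)^\theta
\]
for all $\eta\ge0$, all $\eta$-trajectories of length $N$ in $\Omega$, and all $g\in\calA_R(Z)$ with $\|g\|_{\calZ_N}\le\eta$.
\end{corollary}
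\begin{proof}
If $\eta\ge1/e$, there is nothing to prove. If $e^{-N^{1/p}}<\eta<1/e$, keep only the first $\lfloor(\ln(1/\eta))^p\rfloor$ samples. Thus we may assume that $\eta\le e^{-1/\varepsilon}$, where $\varepsilon=N^{-1/p}$, and that $N$ is large.

Divide $Z$ into $q^p$ congruent boxes. By Theorem~\ref{thm:volume}, one of them, $B$, has a fraction at least $c_1$ of its volume within distance $\varepsilon$ of $\calZ_N$. Here $c_1>0$ is independent of $q$ and $N$.

Let $P$ be a nonconstant real polynomial of degree at most $d$. Let $s$ be the maximum of $|P|$ over the samples within distance $\varepsilon$ of $B$. A point of $B$ within distance $\varepsilon$ of a sample either satisfies $|P|\le s$ or lies within distance $\varepsilon$ of the hypersurface $\{P^2=s^2\}$. By Wongkew's tube estimate~\cite{Wongkew}, points of the second kind have volume at most $Cd\varepsilon q\vol(B)$ when $d\varepsilon q\le1$. If $d\varepsilon q$ is below a suitable constant, the set $E=\{z\in B:|P(z)|\le s\}$ thus has volume at least $\frac12c_1\vol(B)$. The Brudnyi--Ganzburg inequality~\cite{BG} gives
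\begin{equation}\label{eq:remez}
 \|P\|_B\le\Bigl(\frac{4p\vol(B)}{\vol(E)}\Bigr)^d\|P\|_E\le C_0^ds,\qquad C_0=\frac{8p}{c_1}.
\end{equation}
The bound $\|P\|_B\le C_0^ds$ is trivial for constant $P$.

Fix $q$ so large that, for all $d\ge1$, the Taylor polynomial of $g$ of degree $d$ at the centre of $B$ has error at most $(2C_0)^{-d}$ within distance $1/q$ of $B$. Apply~\eqref{eq:remez} to its real and imaginary parts. This yields $\|g\|_B\le C(C_0^d\eta+2^{-d})$. For $d=\lfloor c_2/\varepsilon\rfloor$ with small $c_2$, the right-hand side is at most $Ce^{-c/\varepsilon}$. Lemma~\ref{lem:small} completes the proof.
\end{proof}

\subsection{Vanishing fill distance}

The Wendland kernels used in~\cite{Bold} need samples throughout the region of interest. No input guarantees this for all controllable plants and initial states.

\begin{example}\label{ex:sine}
Let $f(x,u)=\sin(ax+u)$ with $a>\pi$, $\Omega=[-1,1]$, and $\bbU=[-\pi,\pi]$. Every state can be reached from every other in one step. If $J\subset\Omega$ is a closed interval of length $2\pi/a$, then $f(J,u)=\Omega\supset J$ for all $u$. Taking preimages and using compactness, we see that every input sequence has a trajectory that never leaves $J$.
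\end{example}

Thus the constant in Theorem~\ref{thm:volume} must depend on the plant. Also, Corollary~\ref{cor:fast} has no analogue for Wendland kernels, whose native spaces contain bump functions supported outside $J\times\bbU$. The obstruction disappears for plants that do not expand.

\begin{theorem}\label{thm:dense}
Let $X\subset\R^n$ be compact with $f(X\times\bbU)\subset X$. Suppose that the Lipschitz constant $\Lambda_t(v)$ of $\varphi_t(\cdot,v)$ on $X$ satisfies
\begin{equation}\label{eq:nonexp}
 \limsup_{t\to\infty}\tfrac1t\ln\Lambda_t(v)\le0\qquad\text{for almost every input }v.
\end{equation}
Let $X_0$ be the set of states that lie in the closure of the reachable set of every $x\in X$, and assume $X_0\ne\emptyset$. If the input windows of each length $k$ are dense in $\bbU^k$, then
\[
 \sup_{z\in X_0\times\bbU}\dist(z,\calZ_N)\to0\qquad(N\to\infty),
\]
uniformly over all trajectories starting in $X$. Conversely, an input for which this holds for all such plants has dense windows of each length.
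\end{theorem}

This is a version, under an averaged hypothesis, of the deterministic chaos game for iterated function systems; compare~\cite{Barnsley}.

\begin{proof}
Fix $z\in X_0\times\bbU$ and $\varepsilon>0$. By continuity and compactness, there are $T\in\N$ and $\delta\in(0,1)$ with the following property: from every $x\in X$, a random word of length $T$ produces a state-input pair within distance $\varepsilon$ of $z$ with probability at least $\delta$. A random word of length $jT$ then misses with probability at most $(1-\delta)^j$.

Choose $\alpha>0$ with $e^{n\alpha T}(1-\delta)<1$. By~\eqref{eq:nonexp}, there is $C$ such that, with probability at least $1/2$, we have $\Lambda_t\le Ce^{\alpha t}$ for all $t$. The set $X$ has a net of mesh $\varepsilon e^{-\alpha jT}/C$ with $O(e^{n\alpha jT})$ points. For large $j$, a union bound yields a word of length $jT$ that satisfies the Lipschitz bounds and succeeds from every point of the net.

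From every state in $X$, this word leads within distance $2\varepsilon$ of $z$. All nearby words lead within distance $3\varepsilon$, and one of them occurs in the input. A finite $\varepsilon$-net of $X_0\times\bbU$ now gives the first claim.

For the converse, consider the shift register with state $x_t=(u_{t-j},\dots,u_{t-1})$. It has $X=X_0=\bbU^j$ and $\Lambda_t=0$ for $t\ge j$. For $t\ge j$, its samples $z_t$ are the input windows of length $j+1$.
\end{proof}

Under the assumptions of Theorem~\ref{thm:dense}, each point of $X_0$ is approached by samples whose inputs approach the vertices of a fixed simplex in $\bbU$. A long trajectory therefore contains the small, full-rank clusters required in~\cite[Section~4]{Bold}, for any finite set of centres in $X_0$.

\section{Kernel EDMD from one trajectory}\label{sec:kedmd}

\subsection{Error bounds}

Let $\sk$ be a kernel on $Z$ with RKHS $\bbH$. With the coordinate functions as observables, the kEDMD surrogate $\widehat f_\lambda$ is obtained by minimizing
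\begin{equation}\label{eq:fit}
 \sum\nolimits_{t<N}|(x_{t+1})_i-h(z_t)|^2+\lambda\|h\|_\bbH^2
\end{equation}
over $h\in\bbH$ for each component $i$; compare~\cite{Bold,Bevanda}. For exact data and a known equilibrium $f(0,0)=0$ with $(0,0)\in Z$, we write $\widehat f$ for the interpolant of minimal norm, with the equilibrium added as a data point.

\begin{theorem}[Proportional error bounds]\label{thm:kedmd}
Let $\sk$ be analytic. Let $f$ be real-analytic and accessible in $\tau$ steps on $\Omega$, with the components of $f|_Z$ in $\bbH$. Assume $(0,0)\in Z$ and $f(0,0)=0$. Then every trajectory of length $N$ in $\Omega$ gives
\begin{equation}\label{eq:prop}
 |f(x,u)-\widehat f(x,u)|\le\varepsilon\max\{|x|,|u|\}\qquad\forall\,(x,u)\in\Omega\times\bbU,
\end{equation}
where
\begin{itemize}
\item[{\rm(i)}] $\varepsilon=Ce^{-c\calE}$ if the input is persistently exciting of order $1+n(\tau+1)$ and degree $\Delta$ on a fixed cube, with constant $K$;
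\item[{\rm(ii)}] $\varepsilon=C\exp(-cN^{1/(n+m)})$ if the input is a fixed universal sequence.
\end{itemize}
In case~{\rm(ii)}, every $\eta$-trajectory in $\Omega$ and every $\lambda>0$ with $\lambda\ge N\eta^2$ give
\[
 \|f-\widehat f_\lambda\|_Z\le C\bigl(\sqrt\lambda+\exp(-N^{1/(n+m)})\bigr)^\theta .
\]
The constants $c,C,\theta>0$ do not depend on $N$, $\Delta$, $K$, $\eta$, $\lambda$, or the initial state.
\end{theorem}
\begin{proof}
Interpolation is an orthogonal projection in $\bbH$. Hence $g=f_i-\widehat f_i$ has norm at most $\|f_i\|_\bbH$, and it vanishes on $\calZ_N$ and at the origin. Theorem~\ref{thm:main} or Corollary~\ref{cor:fast} bounds $\|g\|_Z$ by a quantity of the stated form. The second derivatives of $g$ are bounded on $Z$ by Cauchy's estimates. Difference quotients with step size proportional to $\|g\|_Z^{1/2}$ therefore give $\|\nabla g\|_Z\le C\|g\|_Z^{1/2}$. Integrating from the origin proves~\eqref{eq:prop}.

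For the last claim, the value of~\eqref{eq:fit} at $h=f_i$ is at most $\lambda(1+\|f_i\|_\bbH^2)$. So the minimizer has norm at most $C$ and differs from $f_i$ by at most $C\sqrt\lambda$ on $\calZ_N$. Apply Corollary~\ref{cor:fast} with $\sqrt\lambda\ge\eta$ in place of $\eta$.
\end{proof}

\begin{remark}[Optimality of the exponent in {\rm(ii)}]
Suppose that $\|P\|_\bbH\le C^{d+1}\|P\|_Z$ for all real polynomials $P$ of degree $d$. This holds, for example, for the analytic kernel $\sum_\alpha4^{-(\alpha_1+\dots+\alpha_p)}T_\alpha(z)T_\alpha(z')$ built from the Chebyshev basis of $Z$. Given any $N$ sample points, a dimension count provides a polynomial of degree $d\le CN^{1/p}$ with $\|P\|_Z=1$ that vanishes at these points and at the origin. For a large constant $C_1$, adding $\pm C_1^{-d}P$ to one component of $f$ gives two accessible plants of bounded norm with the same samples. Thus no sampling scheme, even one with arbitrary resets, has worst-case error below $\exp(-CN^{1/(n+m)})$ on this class.
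\end{remark}

\subsection{Feedback stabilization}

Inequality~\eqref{eq:prop} is the proportional bound on which the stability results of~\cite{Bold,Schimperna} rest. We record the simplest consequence, using the Lyapunov argument of~\cite{Bold}.

\begin{corollary}\label{cor:stab}
Let~\eqref{eq:prop} hold, and let $0<a\le1\le b$. Let $\kappa:\Omega\to\bbU$ satisfy $|\kappa(x)|\le b|x|$. Let $V:\R^n\to\R$ be $b$-Lipschitz with $V(0)=0$ and $V(x)\ge a|x|$. Suppose that
\[
 V(\widehat f(x,\kappa(x)))\le V(x)-a|x|
\]
on a sublevel set $Y\subset\Omega$ of $V$. If $\varepsilon\le a/(2b^2)$, then $\kappa$ exponentially stabilizes the origin of~\eqref{eq:plant} on $Y$. The same holds with $f$ and $\widehat f$ interchanged.
\end{corollary}
\begin{proof}
For $x\in Y$, we have $V(f(x,\kappa(x)))\le V(x)-(a-b^2\varepsilon)|x|\le(1-\frac a{2b})V(x)$. So $Y$ is forward invariant, and the claim follows from $a|x|\le V(x)\le b|x|$. The argument is symmetric in $f$ and $\widehat f$.
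\end{proof}

\section{Conclusions and outlook}\label{sec:end}

For accessible analytic plants, a quantitative rank condition on the input makes every bounded trajectory informative about the whole plant. The order $L+n(\tau+L)$ suffices and cannot be lowered in general. For plants in the native space of an analytic kernel, this replaces the fill-distance and cluster assumptions in kEDMD error bounds by a condition on the experiment.

The constants depend on the plant and are not explicit, so the results do not yet give a computable stopping rule. We have not optimized the exponent in~\eqref{eq:E}. The exponent $\theta$ may also be small, because the bounds extrapolate beyond the region visited. Two questions remain open here: whether the inputs of Theorem~\ref{thm:volume} can be constructed efficiently, and what the smallest sufficient order is for plants with several inputs.

\end{document}
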